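# Learning to Schedule Online Tasks without Knowing the Horizon: A Classification of Regret Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Online task scheduling maximizes a function of average outcomes, typically a reward-to-cost ratio, while learning the task arrival distribution and the outcomes from bandit feedback. A running system seldom knows when it will be evaluated. For objectives such as a sum of ratios, it also cannot change policy without moving its averages through poor operating points.

We classify the regret achievable without knowing the horizon, for every Lipschitz semialgebraic objective and every compact semialgebraic set of candidate systems. The answer is governed by a computable topological invariant of the optimal policies, which we call the rank. If the rank is infinite, regret $O(T^{1-c})$ is achievable for some $c>0$. If the rank is a finite number $k$, the optimal regret has exact order $T/\Lambda_k(T)$, where $\Lambda_k(T)=(\ln T)^{1+o(1)}$ is determined by the $k$th level of the inverse Ackermann hierarchy.

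These orders are pairwise distinct. Each occurs for a sum of reward-to-cost ratios in which only the arrival distribution is unknown, although a known horizon always allows regret $O(T^{2/3})$. Finally, if the objective is applied to expected outcomes, as is customary for the ratio, then the existence of a scheduler with sublinear regret is undecidable.

## 1 Introduction

Cloud and crowdsourcing platforms process streams of heterogeneous tasks and are judged by functions of long-run averages. For the reward-to-cost ratio, Neely [11] showed that an unknown arrival distribution can be learned online. Xu, Wang, Guo, Liu and Shao [18] added unknown rewards and costs, using an algorithm tuned to the number of tasks $T$. Behind these results lies a general question: *for which objectives, and with which prior knowledge, can a system that runs indefinitely learn to schedule, and how fast?*

There are two obstacles. First, the best decision for one task depends on the arrival distribution of all the others, which is never known exactly. Second, past decisions stay in the averages. A scheduler that changes policy operates for a long time at a mixture of the old and new policies, and the mixture may be worse than both.

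Consider a toy system with two tenants. A task belongs to tenant 1 with probability $p$, belongs to tenant 2 otherwise, and gives its owner reward 1. Every task costs each tenant one unit, and the scheduler chooses a tenant to pay one further unit. If tenant 1 pays for a fraction $\lambda$ of the tasks, the sum of the two reward-to-cost ratios is $p/(1+\lambda)+(1-p)/(2-\lambda)$.

**Table 1: Sum of Ratios in the Toy System.**

| Policy | Value | Value at $p=1/2$ |
|---|---|---|
| $\lambda=0$ | $(1+p)/2$ | $3/4$ |
| $\lambda=1/2$ | $2/3$ | $2/3$ |
| $\lambda=1$ | $(2-p)/2$ | $3/4$ |

When $p$ is close to $1/2$, the scheduler may discover arbitrarily late that it chose the wrong end, and correcting the mistake takes it through $\lambda=1/2$. If $p\ge1/2$ is known in advance, the problem is trivial. The difficulty is therefore a joint property of the objective and the prior knowledge.

One might expect just two cases, according to whether such a switch can be forced. However, an optimal policy may survive every small perturbation of the system, only to split into policies that do not survive a second perturbation. We show that the depth of this nesting determines the regret. Our contributions are as follows.

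- **Model.** We allow any Lipschitz semialgebraic objective and any compact semialgebraic prior knowledge about arrivals and mean outcomes. To each such problem we attach a computable rank.
- **Algorithm Design.** We propose Randomized Mode Tracking (RMT). It reconsiders its choices on a hierarchy of random clocks, reserving the slowest clock for the most expensive changes.
- **Theoretical Analysis.** Infinite rank is necessary and sufficient for a polynomial convergence rate. For every finite rank, we prove matching upper and lower bounds (Theorem 1).
- **Applications.** Sums of reward-to-cost ratios realize every finite rank (Theorem 2). For the criterion of [11, 18], extended to general objectives, we determine the limiting minimax gap and show that its vanishing is undecidable (Theorem 3).

### 1.1 Related Work

**Online Task Scheduling.** With known rewards and costs, Neely [11] proves the optimal gap $O(T^{-1/2})$ for the ratio. His later papers treat constraints and utilities [12, 13]. Xu et al. [18] give regret of order $T^{3/4}$ under bandit feedback, and note that their analysis does not give the anytime guarantee of [11]. Kotłowski et al. [10] treat smooth concave and linear-fractional objectives in online classification. We keep the task model of [18] and vary both the objective and the prior knowledge.

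**Bandits with Non-Additive Objectives.** Concave objectives admit regret $\tilde O(\sqrt T)$ [1]. For mean–variance, Sani et al. [16] observe that mixing tied arms gives a confidence-bound algorithm linear worst-case regret. They obtain $O(T^{2/3})$ with a known horizon, which is the right order [17]. Cassel et al. [7] give instance-dependent bounds for general criteria with a single optimal arm.

For additive objectives, doubling removes the horizon from minimax bounds [3], although the horizon matters for tail bounds [15]. Our result resembles the classification of partial monitoring games [2], but has infinitely many classes.

**Sources of the Techniques.** Our pruning of optimal policies is a componentwise version of the derived maps of selection theory [5] and of Glaeser refinement [8]. Randomly shifted schedules are standard in competitive analysis [9]. The inverse Ackermann hierarchy also appears in unbounded search [14]. The undecidability result is a reduction from a theorem of Čadek et al. [6].

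## 2 System Model

Task types $S_t$ are drawn independently from a distribution $p$ on a finite set $\mathcal S$. Type $s$ has a finite decision set $\mathcal A(s)$, and $M=\sum_s|\mathcal A(s)|$. After seeing $S_t$ and choosing $a_t$, the controller observes an outcome $X_t\in[0,1]^d$. Given the past and $(S_t,a_t)=(s,a)$, the outcome has a fixed distribution with mean $\mu_{s,a}$. Its coordinates are rescaled rewards, costs or other measurements.

A *policy* $\pi=(\pi_{s,a})$ gives a distribution over decisions for each type. The policies form a polytope $\Pi\subset\mathbb R^M$. A *scheduler* chooses $\pi_t\in\Pi$ from past observations and a private random seed, and draws $a_t$ from $\pi_t$ given $S_t$. It does not receive a horizon.

**Objective Maximization.** The goal is to make $f(\bar X_T)$ large for every $T$, where $\bar X_T=\frac1T\sum_{t\le T}X_t$. The *parameter* of a system is $\omega=(p,(p_s\mu_{s,a})_{s,a})$. The controller knows a set $\Omega$ of parameters, and a system is *admissible* if its parameter lies in $\Omega$. We call $(f,\Omega)$ a *problem*.

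A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities. A map is semialgebraic if its graph is.

**Assumption 1.** The objective $f:[0,1]^d\to\mathbb R$ is Lipschitz and semialgebraic.

**Assumption 2.** The set $\Omega$ is nonempty, compact and semialgebraic. We write $D=\dim\Omega$.

Both assumptions are in force throughout. They cover the following cases, among others.

- *Objectives:* ratios with costs bounded away from zero; sums, products, minima and maxima of such ratios; mean–variance; distance to a semialgebraic service specification.
- *Prior knowledge:* none; known mean outcomes with unknown arrivals; known arrivals; linear or low-rank structure in the means.

Define the mean outcome, optimal value and loss by
$$v_\omega(\pi)=\sum_{s,a}\pi_{s,a}\,p_s\mu_{s,a},\qquad \theta^*(\omega)=\max_{\pi\in\Pi} f(v_\omega(\pi)),\qquad F_\omega(\pi)=\theta^*(\omega)-f(v_\omega(\pi)).$$
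We write $|\cdot|$ for the maximum norm. After multiplying $f$ by a positive constant, we may assume
$$|F_\omega(\pi)-F_{\omega'}(\pi')|\le|\omega-\omega'|+|\pi-\pi'|. \tag{1}$$
In particular, $0\le F\le1$. Constants $C,c>0$ depend only on the problem and may change between lines. The distance between two sets is the infimum of the distances between their points, and equals $\infty$ if either set is empty.

## 3 Algorithm Design

RMT works in epochs. In each epoch it estimates the parameter, selects a target policy, and steers the average policy $\bar\pi_t=\frac1t\sum_{n\le t}\pi_n$ to that target. We first describe its ingredients. Lemmas 1–4 are proved in the appendices.

**Modes and Rank.** Let $Z_0(\omega)=\{\pi:F_\omega(\pi)=0\}$. This set has finitely many connected components, which we call the *modes* of $\omega$. Let $Z_{j+1}(\omega)$ be the union of those modes $\mathcal C\subseteq Z_j(\omega)$ for which
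$$\operatorname{dist}(\mathcal C,Z_j(\omega'))\to0\quad\text{as }\omega'\to\omega\text{ in }\Omega.$$
Thus $Z_j$ retains the modes that survive $j$ successive small perturbations. The **rank** of the problem is the least $k$ such that $Z_k(\omega)=\emptyset$ for some $\omega\in\Omega$. If there is no such $k$, the rank is $\infty$.

**Lemma 1.** Each map $Z_j$ is semialgebraic, and $Z_{D+1}=Z_D$. Hence the rank is at most $D$ or is infinite. It is computable from descriptions of $f$ and $\Omega$ with rational coefficients.

The toy system with unrestricted $p$ has rank 1, because either mode at $p=1/2$ disappears under a perturbation.

By (1) and compactness, $Z_0(\omega')$ lies in any given neighborhood of $Z_0(\omega)$ once $\omega'$ is close enough to $\omega$. So if every parameter has a single mode, the rank is infinite. This is the case for a single ratio, whose optimal policies form a convex set.

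**Clocks.** For $x\ge1$, let $\alpha_0(x)=\ln x$ and
$$\alpha_{j+1}(x)=\begin{cases}\ln x,&1\le x\le e,\\ 1+\alpha_{j+1}(\alpha_j(x)),&x>e,\end{cases}\qquad\qquad \Lambda_j(x)=\frac1{x\,\alpha_j'(x)}.$$
Thus $\alpha_1$ is a differentiable version of $\log^*$. Likewise, $\alpha_2$ counts iterations of $\alpha_1$, and so on up the inverse Ackermann hierarchy. We have $\Lambda_0=1$, and $\Lambda_j=1$ on $[1,e]$. For $x\ge e$,
$$\Lambda_{j+1}(x)=\Lambda_j(x)\,\alpha_j(x)\,\Lambda_{j+1}(\alpha_j(x)). \tag{2}$$
For example, $\Lambda_1(x)=\ln x\cdot\ln\ln x\cdots$, with the product taken over the iterates that are at least 1.

**Lemma 2.** For each fixed $k\ge1$ the following hold.

- (a) $\alpha_k$ is an increasing $C^1$ bijection from $[1,\infty)$ to $[0,\infty)$. Both $\Lambda_k$ and $\Lambda_k/\Lambda_1$ are nondecreasing and at least 1.
- (b) $\Lambda_k(x^2)\le C\Lambda_k(x)$, and $\Lambda_k(x)=(\ln x)^{1+o(1)}$.
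- (c) For $j<k$ and $x\ge e$, we have $\alpha_j(x)\le\Lambda_k(x)/\Lambda_j(x)\le C\alpha_j(x)^{2k}$.
- (d) For every fixed $K\ge1$, we have $\alpha_k(x^K)-\alpha_k(x)\to0$ as $x\to\infty$.

**Anchors and Steering.** Write $x\sim_{\omega,\epsilon}y$ if the policies $x$ and $y$ lie in the same connected component of $\{F_\omega\le\epsilon\}$. By (1), this implies $x\sim_{\omega',\,\epsilon+|\omega-\omega'|}y$.

The convergence in the definition of $Z_{j+1}$ is not uniform in $\omega$, so planning directly at an estimate is unsafe. RMT instead plans at a nearby *anchor*, whose surviving modes tolerate the estimation error.

**Lemma 3.** There is $N_0\ge1$ such that, for every $\epsilon\in(0,1/2]$ and $\hat\omega\in\Omega$, some anchor $\omega^\circ\in\Omega$ satisfies $|\omega^\circ-\hat\omega|\le\epsilon$ and has the following property. If $0\le j\le D$, $x\in Z_{j+1}(\omega^\circ)$, and $\omega'\in\Omega$ satisfies $|\omega'-\hat\omega|\le\epsilon^{N_0}$, then $x\sim_{\omega^\circ,\epsilon}y$ for some $y\in Z_j(\omega')$.

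Switching directly to a new policy moves $\bar\pi_t$ along a straight line, which may leave the near-optimal set. The next lemma lets the average follow a curved route.

**Lemma 4.** There is $N_1\ge1$ with the following property. Suppose $\bar\pi_n\sim_{\hat\omega,h}x$, where $h\in(0,1]$. Then $\pi_{n+1},\pi_{n+2},\dots$ can be chosen, without further observations, so that for all $t\ge n$,
$$F_{\hat\omega}(\bar\pi_t)\le2h,\qquad|\bar\pi_t-x|\le Ch^{-N_1}n/t.$$

---

**Algorithm 1: RMT**

**Input:** a problem $(f,\Omega)$ of rank $k$.

**Initialization:** Set $\beta=1/(10N_0)$ and $K=2(N_0+N_1+1)$, and take a sufficiently large constant $\tau_*$.

- If $k<\infty$, draw $U_1,\dots,U_k$ independently and uniformly from $[0,1)$. Let $\mathcal T_j=\{x\ge\tau_*:2\alpha_j(x)-U_j\in\mathbb Z\}$, and list $\mathcal T_1$ as $\tau_1<\tau_2<\cdots$.
- If $k=\infty$, let $\tau_1=\tau_*$ and $\tau_{i+1}=\tau_i^K$.

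Put $\epsilon_i=\tau_i^{-\beta}$ and $\delta_i=\tau_i^{-1/5}$. Use the uniform policy for $t\le\tau_1$.

**For** epoch $i=1,2,\dots$, consisting of the tasks $\tau_i<t\le\tau_{i+1}$:

1. **Estimation.** Use the uniform policy for $\lceil\sqrt{\tau_i}\rceil$ tasks. Over these tasks, average $\mathbf 1\{S_t=s\}$ and $|\mathcal A(s)|\mathbf 1\{S_t=s,a_t=a\}X_t$. Let $\hat\omega_i$ be a point of $\Omega$ nearest to the result, and let $\omega_i$ be an anchor for $(\epsilon_i,\hat\omega_i)$. Raise an *alarm* if $i=1$ or $|\hat\omega_i-\hat\omega_{i-1}|>2\delta_{i-1}$.
2. **Level and parent.**
   - If $k<\infty$, set $\ell_i=k$ on an alarm. Otherwise let $\ell_i$ be the largest $j$ for which $\mathcal T_j$ meets $[\tau_i,\tau_{i+1})$. Put $j_i=\ell_i-1$. If $\ell_i=k$, the epoch is a *root*. Otherwise its *parent* $i'$ is the latest earlier epoch of strictly higher level.
   - If $k=\infty$, put $j_i=D$. The epoch is a root on an alarm, and has parent $i'=i-1$ otherwise.
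3. **Target.** At a root, choose any $x_i\in Z_{j_i}(\omega_i)$ and set $h_i=1$. Otherwise choose $x_i\in Z_{j_i}(\omega_i)$ with $x_i\sim_{\omega_{i'},\epsilon_{i'}}x_{i'}$, and set $h_i=4\epsilon_{i'}$.
4. **Steering.** For the rest of the epoch, follow Lemma 4 with $(\hat\omega,h,x)=(\hat\omega_i,h_i,x_i)$.

---

All points and paths are chosen from semialgebraic families, so the choices can be made measurably. Section 4.2 shows that the required choices exist.

## 4 Theoretical Results

**Regret & Convergence Gap.** For a given scheduler, define
$$Gap(T)=\sup\ \mathbb E\,\big|\theta^*(\omega)-f(\bar X_T)\big|,\qquad \mathcal R(T)=T\cdot Gap(T),$$
where the supremum is over admissible systems. For a ratio with costs in $[c_{\min},c_{\max}]$, the gap of [18] is at most $(c_{\max}/c_{\min})\,Gap(T)$. Section 5.2 studies their criterion for general $f$.

**Theorem 1.** Suppose Assumptions 1 and 2 hold, and let $k$ be the rank of the problem.

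1. If $k=\infty$, RMT achieves $\mathcal R(T)=O(T^{1-c})$ for some $c>0$.
2. If $k<\infty$, RMT achieves $\mathcal R(T)=O(T/\Lambda_k(T))$. Moreover, there is $c>0$ such that every scheduler satisfies
$$\limsup_{T\to\infty}\frac{\mathcal R(T)}{T/\Lambda_k(T)}\ge c.$$

By Lemma 2(c), different finite ranks give different orders of regret. By Lemma 2(b), no problem has an intermediate rate: if any scheduler achieves regret $O(T/(\ln T)^{1.01})$, then RMT achieves $O(T^{1-c})$.

The hierarchy is caused by the unknown horizon. Given $T$, one can explore uniformly for $T^{2/3}$ tasks and then use an optimal policy for the estimate, as in [16]. By (1), this gives regret $O(T^{2/3})$ for every problem. A single scheduler can repeat this procedure for a sparse sequence of horizons, which is why the lower bound involves a limit superior.

### 4.1 Proof of Theorem 1

The vectors $X_t-v_\omega(\pi_t)$ are bounded martingale differences, so $\mathbb E|\bar X_T-v_\omega(\bar\pi_T)|\le C/\sqrt T$. Hence
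$$|Gap(T)-G(T)|\le C/\sqrt T,\qquad\text{where }G(T)=\sup\ \mathbb E\,F_\omega(\bar\pi_T). \tag{3}$$
The same estimate holds if the absolute value in $Gap(T)$ is dropped. It therefore suffices to study $G$.

**Lemma 5.** RMT is well defined. It achieves $G(T)=O(T^{-c})$ if $k=\infty$, and $G(T)=O(1/\Lambda_k(T))$ if $k<\infty$.

For the lower bound, let $\mathbb P_\omega$ refer to the system with parameter $\omega$ whose outcome coordinates are independent Bernoulli variables given the type and decision. Define windows and their accumulated losses by
$$I_j(n)=\{t\in\mathbb N:\ t\ge n,\ \alpha_j(t)\le\alpha_j(n)+2\},\qquad W_j(n)=\sum_{t\in I_j(n)}\frac{G(t)}t.$$

**Lemma 6.** For each $j\ge0$ there is a semialgebraic function $\chi_j:\Omega\times(0,1]\to[1,\infty)$ such that, for every scheduler and every integer $n\ge\chi_j(\omega,r)$,
$$\mathbb P_\omega\big(\operatorname{dist}(\bar\pi_n,Z_j(\omega))\ge r\big)\le\chi_j(\omega,r)\big(W_j(n)+1/n\big).$$

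Lemma 5 and (3) give the upper bounds in Theorem 1.

Now suppose $k<\infty$. Choose $\omega$ with $Z_k(\omega)=\emptyset$, and put $\chi=\chi_k(\omega,1)$. The probability in Lemma 6 equals 1, so $W_k(n)\ge1/(2\chi)$ for all $n\ge2\chi$. Since $\alpha_k'$ is decreasing and at most 1,
$$\sum_{t\in I_k(n)}\frac1{t\Lambda_k(t)}=\sum_{t\in I_k(n)}\alpha_k'(t)\le3.$$
Each such window therefore contains a $t$ with $G(t)\ge1/(6\chi\Lambda_k(t))$. Together with (3), this proves the lower bound. ∎

### 4.2 Mode Tracking Analysis

We prove Lemma 5. Take $\tau_*$ large enough that $\tau_*^{-\beta}\le1/4$ and $\tau_{i+1}\ge\tau_i^K$ for all $i$. For finite rank this is possible by Lemma 2(d), because $\alpha_1(\tau_{i+1})=\alpha_1(\tau_i)+1/2$. Then
$$\epsilon_{i+1}\le\delta_i,\qquad 4\delta_i\le\sqrt{\delta_i}=\epsilon_i^{N_0}\le\epsilon_i,\qquad\sum_{l\ge i}2\delta_l\le3\delta_i. \tag{4}$$

We first establish a bound that holds on every sample path.

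**Lemma 7.** For sufficiently large $\tau_*$, every step of RMT can be carried out. With $\kappa=1/(2N_1+2)$, every task $T$ in epoch $i$ satisfies
$$F_\omega(\bar\pi_T)\le|\omega-\hat\omega_i|+\epsilon_i+C\sqrt{h_i}\,(\tau_i/T)^\kappa. \tag{5}$$

*Proof.* We use induction on $i$. At a root, $Z_{j_i}(\omega_i)$ is nonempty by the definition of rank. Lemma 4 applies because $\{F_{\hat\omega_i}\le1\}=\Pi$.

Suppose $i$ is not a root. No epoch in $(i',i]$ has an alarm, so (4) gives
$$|\hat\omega_l-\hat\omega_i|\le3\delta_l\qquad(i'\le l<i).$$
In particular, $|\omega_i-\hat\omega_{i'}|\le\epsilon_i+3\delta_{i'}\le\epsilon_{i'}^{N_0}$. We also have $x_{i'}\in Z_{j_i+1}(\omega_{i'})$. For finite rank this holds because $\ell_{i'}>\ell_i$, and for infinite rank it holds by Lemma 1. Lemma 3 now supplies $x_i$.

Every epoch $l\in(i',i]$ has its parent $l'$ in $[i',l)$. Moreover,
$$x_l\sim_{\omega_{l'},\epsilon_{l'}}x_{l'},\qquad|\omega_{l'}-\hat\omega_i|\le\epsilon_{l'}+3\delta_{l'}\le2\epsilon_{l'}.$$
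It follows that $x_{i'},\dots,x_i$ all lie in one component of $\{F_{\hat\omega_i}\le3\epsilon_{i'}\}$.

Since $h_{i-1}\ge1/\tau_{i-1}$, Lemma 4 leaves the average within $C\tau_{i-1}^{N_1+1}/\tau_i\le C\tau_i^{-1/2}$ of $x_{i-1}$ at the end of epoch $i-1$. Estimation moves it by at most $2\tau_i^{-1/2}$. This constant $C$ does not depend on $\tau_*$, so the total distance is at most $\epsilon_i$ when $\tau_*$ is large. Thus $\bar\pi_t\sim_{\hat\omega_i,h_i}x_i$ throughout the estimation step, and Lemma 4 applies at its end.

It remains to prove (5), for roots and other epochs alike. During estimation, $F_{\hat\omega_i}(\bar\pi_T)\le h_i$ and $T\le2\tau_i$, so (5) follows from (1). During steering, $F_{\hat\omega_i}(x_i)\le\epsilon_i$ and Lemma 4 give
$$F_{\hat\omega_i}(\bar\pi_T)\le\epsilon_i+\min\{2h_i,\ Ch_i^{-N_1}\tau_i/T\}.$$
Now apply $\min\{y,z\}\le y^{1-\kappa}z^\kappa$ and (1). ∎

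The averages in step 1 are bounded and unbiased for $\omega$, and projection onto $\Omega$ at most doubles the error. Conditionally on the clocks, Hoeffding's inequality gives
$$\mathbb P(|\hat\omega_i-\omega|>\delta_i)\le C\exp(-c\,\tau_i^{1/10}).$$
Hence, still conditionally on the clocks,
$$\mathbb E|\hat\omega_i-\omega|\le C\epsilon_i,\qquad\mathbb P(\text{alarm in epoch }i)\le C/\tau_{i-1}\quad(i\ge2). \tag{6}$$

**Infinite Rank.** If $T$ lies in epoch $i\ge2$, then $\tau_{i-1}\ge T^{1/K^2}$. By (6), $\mathbb E\sqrt{h_i}\le2\sqrt{\epsilon_{i-1}}+C/\tau_{i-1}$. Thus (5) yields $G(T)=O(T^{-\beta/(2K^2)})$.

**Finite Rank.** Put $K'=4k/\beta$. We claim that, once $\tau_i$ exceeds a deterministic constant,
$$\tau_{i-1}\ge(\ln\tau_i)^{K'},\qquad\text{and}\qquad\tau_{i'}\ge\alpha_j(\tau_i)^{K'}\ \text{ if }\ell_i=j<k. \tag{7}$$

For any fixed $j\ge0$, let $y=\alpha_j(\tau_i)^{K'}$. The recursion and Lemma 2(d) give
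$$\alpha_{j+1}(y)=\alpha_{j+1}(\tau_i)-1+o(1).$$
The case $j=0$ proves the first claim. For $j\ge1$, Lemma 2(c) also gives
$$\alpha_{j+1}(e^y)-\alpha_{j+1}(y)=\int_y^{e^y}\frac{\Lambda_1}{\Lambda_{j+1}}\,d\alpha_1\le\frac1{\alpha_1(y)}=o(1).$$
So $\alpha_{j+1}$ increases by more than $1/2$ between $e^y$ and $\tau_i$, and $\mathcal T_{j+1}$ has a point in $[e^y,\tau_i)$. Since $\tau_1\le e^{\tau_*}\le e^y$, that point lies in $[\tau_l,\tau_{l+1})$ for some $l<i$. Then $\ell_l>j$, so $i'\ge l$. Finally, $e^y<\tau_{l+1}\le e^{\tau_l}$ gives $\tau_l>y$. This proves (7).

Condition on $U_1$, which fixes the epochs. For $2\le j\le k$, the probability that $\mathcal T_j$ meets $[\tau_i,\tau_{i+1})$ is at most
$$2\big(\alpha_j(\tau_{i+1})-\alpha_j(\tau_i)\big)=2\int_{\tau_i}^{\tau_{i+1}}\frac{\Lambda_1}{\Lambda_j}\,d\alpha_1\le\frac{\Lambda_1(\tau_i)}{\Lambda_j(\tau_i)}.$$
The final bound is trivial for $j=1$. If $\ell_i=j<k$, then (7) and Lemma 2(c) give
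$$\sqrt{h_i}\le2\alpha_j(\tau_i)^{-2k}\le C\Lambda_j(\tau_i)/\Lambda_k(\tau_i).$$
The bound $\sqrt{h_i}\le C\Lambda_j/\Lambda_k$ is trivial for $j=k$. By (6) and (7), an alarm has probability at most $C(\ln\tau_i)^{-2}\le C/\Lambda_k(\tau_i)$. Summing over the levels,
$$\mathbb E\big[\sqrt{h_i}\mid U_1\big]\le C\Lambda_1(\tau_i)/\Lambda_k(\tau_i). \tag{8}$$
After enlarging $C$, this also holds for the epochs with bounded $\tau_i$.

Now fix a large $T$. Its epoch $i$ is determined by $U_1$, and (7) applied to epoch $i+1$ gives $\tau_i\ge(\ln T)^{K'}$. The first two terms of (5) therefore have expectation $O((\ln T)^{-2})$.

For the third term, apply (8) and bound the resulting expression by its sum over all points of $\mathcal T_1$ below $T$. These points have intensity $2\,d\alpha_1(\tau)=2\,d\tau/(\tau\Lambda_1(\tau))$. The expectation is thus at most
$$C\int_1^T\Big(\frac\tau T\Big)^\kappa\frac{d\tau}{\tau\Lambda_k(\tau)}\le C\Big(T^{-\kappa/2}+\frac1{\Lambda_k(\sqrt T)}\Big).$$
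By Lemma 2(b), all these terms are $O(1/\Lambda_k(T))$. This proves Lemma 5. ∎

### 4.3 Lower Bound Analysis

We prove Lemma 6. The idea is that a scheduler near a mode outside $Z_{j+1}$ must either pay once to leave it, or stay and pay in many disjoint windows of level $j$. We begin with two estimates.

**Indistinguishability.** We have $p_s|\mu_{s,a}-\mu'_{s,a}|\le2|\omega-\omega'|$. So for any policy, the laws of one task under $\mathbb P_\omega$ and $\mathbb P_{\omega'}$ are within total variation distance $C|\omega-\omega'|$. By coupling, every event $E$ determined by the seed and the first $n$ tasks satisfies
$$|\mathbb P_\omega(E)-\mathbb P_{\omega'}(E)|\le Cn|\omega-\omega'|. \tag{9}$$

**Inertia.** Define the positive semialgebraic function
$$\Delta=\Delta(\omega,r)=\min\big(\{1\}\cup\{F_\omega(\pi):\operatorname{dist}(\pi,Z_0(\omega))\ge r/2\}\big).$$
Suppose $|\omega'-\omega|\le\Delta/2$ and $\operatorname{dist}(\bar\pi_m,Z_0(\omega))\ge r$. Since $|\bar\pi_t-\bar\pi_m|\le(t-m)/t$, we have $F_{\omega'}(\bar\pi_t)\ge\Delta/2$ for all integers $t\in[m,m+rm/2]$. There are at least $rm/2$ of these, so $\sum_{t=m}^{2m}F_{\omega'}(\bar\pi_t)/t\ge r\Delta/8$. For integers $n\le B$, Markov's inequality now gives
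$$\mathbb P_{\omega'}\big(\operatorname{dist}(\bar\pi_m,Z_0(\omega))\ge r\text{ for some }m\in[n,B]\big)\le\frac8{r\Delta}\sum_{t=n}^{2B}\frac{G(t)}t. \tag{10}$$

Taking $B=n$ and $\omega'=\omega$ proves the lemma for $j=0$, with $\chi_0=8/(r\Delta)$.

Assume the lemma for $j$. Decreasing $r$ only enlarges the event to be bounded. After a semialgebraic decrease of $r$, we may therefore assume that distinct modes of $\omega$ are at least $4r$ apart. Call a mode *bad* if it is not contained in $Z_{j+1}(\omega)$.

**Step 1: Choosing a Perturbation.** For every bad mode $\mathcal C$, there are parameters $\omega'$ arbitrarily close to $\omega$ with
$$\operatorname{dist}(\mathcal C,Z_j(\omega'))\ge2r. \tag{11}$$
If $\mathcal C\not\subseteq Z_j(\omega)$, take $\omega'=\omega$. Otherwise, the distance in (11) is bounded away from zero along some sequence $\omega'\to\omega$. Along that sequence, $Z_j(\omega')$ lies in shrinking neighborhoods of $Z_0(\omega)$. It therefore eventually lies within $r$ of the other modes, which gives (11).

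For real $n\ge1$, define
$$\psi(\omega,r,n)=\max_{\mathcal C\text{ bad}}\ \inf\{\chi_j(\omega',r):\ |\omega'-\omega|\le n^{-2}\text{ and (11) holds}\},$$
with $\psi=1$ if no mode is bad. This function is finite, and it is semialgebraic by facts (S1) and (S2) of Appendix A.

By (S3), there are an integer $N\ge1$, independent of $(\omega,r)$, and a semialgebraic threshold $n_0(\omega,r)$ with the following property. For $n\ge n_0(\omega,r)$, each bad mode has a perturbation $\omega'$ satisfying (11) and
$$|\omega'-\omega|\le n^{-2},\qquad\chi_j(\omega',r)\le n^N.$$

**Step 2: Packing Windows.** Put $L=m_1=n^{N+1}$, $m_{l+1}=1+\max I_j(m_l)$ and $B=m_{L+1}$. The windows $I_j(m_1),\dots,I_j(m_L)$ are disjoint subsets of $[n,B]$.

Since $\alpha_j'(x)\le1/x$, we have $\alpha_j(m_{l+1})\le\alpha_j(m_l)+3$. Hence $\alpha_j(2B)\le\ln m_1+3L+1\le n^{N+2}$ for large $n$. By Lemma 2(d), once $n$ exceeds a constant,
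$$\alpha_{j+1}(2B)\le1+\alpha_{j+1}(n^{N+2})\le\alpha_{j+1}(n)+2.$$
Thus every integer in $[n,2B]$ belongs to $I_{j+1}(n)$.

**Step 3: Leaving or Staying.** Assume also that $n\ge1/r$ and $n^{-2}\le\Delta/2$. Fix a bad mode $\mathcal C$ and its perturbation $\omega'$. Let
$$E=\{\operatorname{dist}(\bar\pi_n,\mathcal C)<r\},\qquad H=\{\operatorname{dist}(\bar\pi_m,Z_0(\omega))<r\text{ for all }m\in[n,B]\}.$$
By (10), $\mathbb P_{\omega'}(H^c)\le8W_{j+1}(n)/(r\Delta)$.

After task $n$, the average moves by less than $r$ per task. The $r$-neighborhoods of distinct modes are at least $2r$ apart. On $E\cap H$, the average therefore stays within $r$ of $\mathcal C$ until task $B$. By (11), it stays at distance at least $r$ from $Z_j(\omega')$. The induction hypothesis at $\omega'$ gives, for every $l\le L$,
$$\mathbb P_{\omega'}(E\cap H)\le n^N\big(W_j(m_l)+1/m_l\big).$$
Averaging over $l$ and using Step 2, we get $\mathbb P_{\omega'}(E\cap H)\le(W_{j+1}(n)+1)/n$. Together with (9), this yields
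$$\mathbb P_\omega(E)\le\Big(1+\frac8{r\Delta}\Big)W_{j+1}(n)+\frac Cn. \tag{12}$$

If $\operatorname{dist}(\bar\pi_n,Z_{j+1}(\omega))\ge r$, then either $\operatorname{dist}(\bar\pi_n,Z_0(\omega))\ge r$, or $E$ occurs for some bad mode. The first event is bounded by (10). The number of modes is uniformly bounded by (S2), so (12) bounds the second. The total probability is at most
$$\frac C{r\Delta}\big(W_{j+1}(n)+1/n\big).$$
Define $\chi_{j+1}$ as the maximum of $C/(r\Delta)$ and all the thresholds imposed on $n$. It is semialgebraic and does not depend on the scheduler. This proves Lemma 6. ∎

## 5 Applications

Both applications use *sign systems*. Types are vectors $s\in\{\pm1\}^m$, decisions are vectors $a\in\{\pm1\}^q$, and the outcome is $(s,a)$, with $[-1,1]$ identified affinely with $[0,1]$. The coordinates of the type are independent and have mean vector $\xi(w)$. Here $\xi$ is an injective, continuous, semialgebraic map on a compact semialgebraic set $\mathcal W$.

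Outcomes are thus known and deterministic, only the arrival distribution is unknown, and $\Omega$ is homeomorphic to $\mathcal W$. A policy has mean outcome $(\xi(w),z_w(\pi))$, where $z_w(\pi)=\mathbb E[a]$. For $z\in[-1,1]^q$, let $\pi^z$ ignore the type and draw independent signs with mean $z$. Then $\pi^z$ is continuous in $z$, and $z_w(\pi^z)=z$ for all $w$.

### 5.1 Sums of Reward-to-Cost Ratios

**Theorem 2.** For every $k\ge1$, there is a problem of rank $k$, with $\dim\Omega=k$, whose objective is a sum of reward-to-cost ratios. Each task has two decisions, all rewards and costs are known, and only the arrival distribution is unknown.

*Proof.* We first construct the desired sets of optimal points. For $w\in[-1,1]$, let $\Gamma^1(w)=\{\operatorname{sign}w\}$ if $w\ne0$, and let $\Gamma^1(0)=\{\pm1\}$. With $u^\pm=\max\{\pm u,0\}$, define on $[-1,1]^{k+1}$
$$\Gamma^{k+1}(u,w)=\Big(\tfrac12+\tfrac{u^+}4\Gamma^k(w)\Big)\cup\Big(-\tfrac12+\tfrac{u^-}4\Gamma^k(w)\Big).$$
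Let $\Gamma_j^k$ be the result of pruning $j$ times as in Section 3, with single points as modes. We claim that $\Gamma_{k-1}^k$ is nonempty everywhere and that $\Gamma_k^k(0)=\emptyset$. This is clear for $k=1$.

Assume the claim for $k$. The two branches of $\Gamma^{k+1}$ lie in $[1/4,3/4]$ and $[-3/4,-1/4]$, so they are pruned independently. Consider the first branch.

- Where $u<0$, it equals $\{1/2\}$ and is never removed.
- Where $u>0$, its $j$th pruning is $\frac12+\frac u4\Gamma_j^k(w)$.
- At $(0,w)$, the point $1/2$ survives pruning $j+1$ exactly when the $j$th pruning of the branch is nonempty throughout a neighborhood.

The first branch therefore survives $k$ prunings everywhere on $\{u\le0\}$. Pruning $k+1$ removes it at the origin, because $\Gamma^k_k(0)=\emptyset$. The second branch is symmetric, and the claim follows for $k+1$.

We now realize $\Gamma^k$ by a sum of ratios. By the recursion,
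$$\Gamma^k(w)=\{\zeta_\sigma(w):\rho_\sigma(w)=0\}$$
for $2^k$ pairs of continuous semialgebraic functions $\zeta_\sigma$ and $\rho_\sigma\ge0$. For $k=1$, the pairs are $(1,w^-)$ and $(-1,w^+)$. Put
$$P_w(z)=\prod_\sigma\big((z-\zeta_\sigma(w))^2+\rho_\sigma(w)\big).$$
This polynomial in $z$ is nonnegative, and its real zeros are exactly $\Gamma^k(w)$. Let $n=2^{k+1}+1$. For a small constant $\eta>0$, partial fractions give
$$-\frac{\eta P_w(z)}{\prod_{i=1}^n(z+i+1)}=\sum_{i=1}^n\frac{b_i(w)}{z+i+1},$$
where the $b_i$ are continuous and semialgebraic, and $|b_i|\le1$.

Take the sign system with $q=1$ and $\xi(w)=(b_1(w),\dots,b_n(w),w)$. For $i\le n$, give tenant $i$ the cost $a+i+1\ge1$ and the reward $s_i+a+i+1\ge0$. For a policy with $z_w(\pi)=z$, the sum of the ratios is
$$n-\frac{\eta P_w(z)}{\prod_{i=1}^n(z+i+1)}.$$
The modes are therefore the convex sets $\{\pi:z_w(\pi)=z\}$ with $z\in\Gamma^k(w)$.

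As $w'\to w$, modes of $w'$ approach a mode of $w$ exactly when their values of $z$ approach its value. One direction follows from the joint continuity of $z_w(\pi)$, and the other from the policies $\pi^z$. So pruning the modes is the same as pruning $\Gamma^k$, and the rank is $k$. ∎

### 5.2 Objectives of Expected Outcomes

The criterion of [11, 18] is a ratio of expectations. Its general form is
$$\widetilde{Gap}(T)=\sup\big(\theta^*(\omega)-f(\mathbb E\bar X_T)\big),$$
again with the supremum over admissible systems. Under this criterion, even a known horizon need not allow sublinear regret.

**Theorem 3.** If the scheduler may depend on $T$, then
$$\lim_{T\to\infty}\ \inf_{\text{schedulers}}\widetilde{Gap}(T)=\inf_{g:\Omega\to\Pi\text{ continuous}}\ \max_{\omega\in\Omega}F_\omega(g(\omega)). \tag{13}$$
No algorithm decides, from descriptions of $f$ and $\Omega$ with rational coefficients, whether this limit is zero. This remains true when only the arrival distribution is unknown.

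*Proof.* We have $\mathbb E\bar X_T=v_\omega(\mathbb E\bar\pi_T)$. By (9), the map $\omega\mapsto\mathbb E_\omega\bar\pi_T$ is continuous, which gives the lower bound in (13) for every $T$. Conversely, fix a continuous $g$. Estimate $\omega$ from $\lceil\sqrt T\rceil$ tasks as in RMT, and then use $g(\hat\omega)$. Uniform continuity gives $\mathbb E\bar\pi_T\to g(\omega)$, uniformly over admissible systems. This proves (13).

Čadek et al. [6] prove that the following problem is undecidable: given finite simplicial complexes $A\subseteq B$ and $Y$, and a simplicial map $\phi:A\to Y$, does $\phi$ extend to a continuous map $B\to Y$?

Embed $B$ and $Y$ in standard simplices, and put
$$\mathcal W=(B\times\{0\})\cup(A\times[0,1]),$$
$$\Gamma=(B\times\{0\}\times Y)\cup\{(x,u,\phi(x)):x\in A,\ u\in[0,1]\}.$$
Use the sign system with $\xi(w)=w$ and $f=-\operatorname{dist}(\cdot,\Gamma)$. Its description is computable and has rational coefficients. Every fiber of $\Gamma$ over $\mathcal W$ is nonempty, so $\theta^*=0$.

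If $\Phi$ extends $\phi$, then $g(x,u)=\pi^{\Phi(x)}$ has zero loss, and (13) vanishes.

Conversely, suppose (13) vanishes. Take a continuous $g$ with very small loss, and put $z(w)=z_w(g(w))$. Then $z$ is continuous and uniformly close to $Y$, and $z(\cdot,1)$ is uniformly close to $\phi$. Let $\rho$ retract a neighborhood of $Y$ onto $Y$. Composing the straight-line homotopy with $\rho$ shows that $\phi$ is homotopic to $\rho\circ z(\cdot,1)$. That map is homotopic to the restriction to $A$ of $\rho\circ z(\cdot,0)$, which is defined on all of $B$. By the homotopy extension property of simplicial pairs, $\phi$ extends to $B$. ∎

For a single ratio, the near-optimal policies form convex sets. Patching locally near-optimal policies with a partition of unity then shows that (13) is zero, so this obstruction does not arise in [11, 18].

## 6 Conclusion

One computable invariant decides whether a semialgebraic scheduling problem can be learned at a polynomial rate without knowing the horizon. When it cannot, the same invariant gives the optimal regret up to a constant factor. Sums of reward-to-cost ratios with an unknown arrival distribution already realize the whole hierarchy.

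Several questions remain open. We have not determined the best exponent in the infinite-rank case, and RMT does not improve on specialized algorithms for a single ratio. Our constants depend on the problem, and we make no claim of computational efficiency. Finally, the examples of rank at least two are constructed, and we do not know how often such ranks occur in deployed systems.

## A Semialgebraic Facts

We use the Tarski–Seidenberg theorem, cell decomposition, triangulation and Hardt's theorem [4, Chapters 2 and 9]. Hardt's theorem says that the base of a semialgebraic family splits into finitely many semialgebraic pieces, over each of which the family is semialgebraically homeomorphic to a product, fiber by fiber. We need four standard consequences.

**(S1)** A set defined from semialgebraic sets by a first-order formula is semialgebraic. Sentences with real algebraic coefficients are decidable.

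**(S2)** In a semialgebraic family of compact sets $Y_w$, the number of connected components is bounded. The relation "$x$ and $y$ lie in the same component of $Y_w$" is semialgebraic in $(w,x,y)$. There is also an $N$ such that any such $x,y$ are joined in $Y_w$ by a continuous path, each of whose coordinates has at most $N$ monotone pieces.

To see this, triangulate the finitely many model fibers given by Hardt's theorem, and join points by polygonal paths with boundedly many edges. The images of these paths form a semialgebraic family, and cell decomposition bounds their number of monotone pieces.

**(S3)** Let $\psi(w,x)$ be real-valued and semialgebraic for $x\ge1$. Then there are an integer $N$ and a semialgebraic function $x_0$ with $\psi(w,x)<x^N$ for all $x\ge x_0(w)$.

This is the growth bound of [4, Section 2.6]. The exponent is bounded in terms of the degrees of the defining polynomials, so it is uniform in $w$. The threshold is semialgebraic by (S1).

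**(S4)** Let $Y_w$ be a semialgebraic family over a nonempty semialgebraic set $V$. Outside a semialgebraic subset of dimension less than $\dim V$, the family is lower semicontinuous: $\operatorname{dist}(x,Y_{w'})\to0$ for every $x\in Y_w$ as $w'\to w$ in $V$.

Indeed, this holds relative to each Hardt piece. The points lying in the closure of a piece other than their own form a set of smaller dimension [4, Section 2.8].

## B Proof of Lemma 1

By (S1), (S2) and induction, every $Z_j$ is semialgebraic. Let $E_j=\{\omega:Z_{j+1}(\omega)\ne Z_j(\omega)\}$. By (S4), $\dim E_0<D$. If $E_j$ is empty, so is $E_{j+1}$.

Otherwise, let $V$ be the closure of $E_j$. On the relatively open set $\Omega\setminus V$ we have $Z_{j+1}=Z_j$, and hence $Z_{j+2}=Z_{j+1}$. Now take $\omega\in V$ at which $Z_{j+1}$ is lower semicontinuous relative to $V$, and take a mode $\mathcal C\subseteq Z_{j+1}(\omega)$. Then $\operatorname{dist}(\mathcal C,Z_{j+1}(\omega'))\to0$ as $\omega'\to\omega$. Within $V$ this follows from semicontinuity. Outside $V$ it follows from $Z_{j+1}(\omega')=Z_j(\omega')$.

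Thus $\omega\notin E_{j+1}$. By (S4), $\dim E_{j+1}<\dim V=\dim E_j$. It follows that $E_D=\emptyset$.

For computability, note that Hardt's theorem and triangulation hold over the real algebraic numbers. A proposed trivialization with triangulated fibers can be checked by (S1), so exhaustive search finds one. This gives a formula for the relation of lying in the same mode, and hence formulas for $Z_1,\dots,Z_D$. By (S1), one can decide which of these maps has an empty value. ∎

## C Proof of Lemma 2

Argue by induction on the level. If $\Lambda_j\ge1$, then $1<\alpha_j(x)\le\ln x\le x-1$ for $x>e$, so the recursion for $\alpha_{j+1}$ terminates. The values and derivatives of its two branches agree at $e$. Induction on the number of recursive calls, using (2), shows that $\alpha_{j+1}$ is increasing and $C^1$, and that $\Lambda_{j+1}$ and $\Lambda_{j+1}/\Lambda_j$ are nondecreasing and at least 1. The recursion also shows that $\alpha_{j+1}$ is unbounded. This proves (a).

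Let $g_j$ be the right derivative of the piecewise smooth function $\ln\Lambda_j$ with respect to $\ln x$. It is locally bounded and vanishes on $[1,e)$. Monotonicity of $\Lambda_j$ gives $\alpha_j(x)\Lambda_j(x)\ge\ln x$. Differentiating (2), we obtain for $x\ge e$
$$g_{j+1}(x)\le g_j(x)+\frac{1+g_{j+1}(\alpha_j(x))}{\ln x}.$$
Suppose $g_j(x)\le C/\ln x$, as is true for $j=0$. Since $\alpha_j(x)\le x$, and $1/\ln x\le1/2$ for $x\ge e^2$, the inequality shows that $g_{j+1}$ is bounded. Substituting this bound gives $g_{j+1}(x)\le C/\ln x$. Integration yields $\Lambda_k(x^2)\le C\Lambda_k(x)$, and $\Lambda_k(x)\le(\ln x)^C$ for $x\ge e$.

In particular, $1\le\Lambda_{j+1}(y)\le Cy$. So (2) gives $\alpha_j\le\Lambda_{j+1}/\Lambda_j\le C\alpha_j^2$ on $[e,\infty)$. Since $1\le\alpha_{j+1}\le\alpha_j$ there, part (c) follows.

Next, $\Lambda_1(x)=\ln x\cdot\Lambda_1(\ln x)$ and $\alpha_1(x)\le1+\ln\ln x$. Together with (c), these complete the proof of (b).

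Finally, for large $x$,
$$\alpha_k(x^K)-\alpha_k(x)\le\frac{(K-1)\ln x}{\Lambda_1(x)}\le\frac{K-1}{\ln\ln x},$$
which proves (d). ∎

## D Proof of Lemma 3

Fix $\epsilon$. Each $\omega^\circ\in\Omega$ has finitely many modes. Hence there is $r(\omega^\circ)\in(0,\epsilon]$ such that $\operatorname{dist}(\mathcal C,Z_j(\omega'))<\epsilon$ whenever $j\le D$, $\mathcal C\subseteq Z_{j+1}(\omega^\circ)$ is a mode, and $|\omega'-\omega^\circ|\le2r(\omega^\circ)$. By (1), the mode together with a segment of length less than $\epsilon$ joining it to $Z_j(\omega')$ is a connected subset of $\{F_{\omega^\circ}\le\epsilon\}$.

Cover $\Omega$ by finitely many open balls with centers $\omega^\circ$ and radii $r(\omega^\circ)$. As the anchor of $\hat\omega$, take the center of a ball containing it. The lemma then holds with the smallest of these radii in place of $\epsilon^{N_0}$.

Let $\lambda(\epsilon)$ be the supremum of the numbers in $(0,1]$ that can replace $\epsilon^{N_0}$ in the lemma. We have shown that it is positive. It is nondecreasing, and it is semialgebraic by (S1) and (S2). By (S3), there is $N_0$ with $\lambda(\epsilon)>\epsilon^{N_0}$ for all small $\epsilon$. By monotonicity, increasing $N_0$ extends this to all $\epsilon\le1/2$. ∎

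## E Proof of Lemma 4

By (S2), there is a path $\gamma:[0,1]\to\{F_{\hat\omega}\le h\}$ from $\bar\pi_n$ to $x$ whose coordinates have at most $N$ monotone pieces. The number $N$ does not depend on $\hat\omega$ or $h$. Let $\pi^{\rm u}$ be the uniform policy, and put
$$\tilde\gamma=(1-h/2)\gamma+(h/2)\pi^{\rm u}.$$
All coordinates of $\tilde\gamma$ lie in $[h/(2M),1]$. Let $V(z)$ be the sum, over the coordinates, of the total variation of $\ln\tilde\gamma$ on $[0,z]$. Then $V$ is continuous, and $V(1)\le MN\ln(2M/h)$.

We construct a coordinatewise nondecreasing function $Q(t)$ of real $t\ge n$, with $Q(t)/t\in\Pi$ and $Q(n)=n\bar\pi_n$. The policies $\pi_t=Q(t)-Q(t-1)$ then belong to $\Pi$, and they satisfy $\bar\pi_t=Q(t)/t$.

1. Until $t_0=n/(1-h/2)\le2n$, let $Q(t)=n\bar\pi_n+(t-n)\pi^{\rm u}$. Then $Q(t_0)/t_0=\tilde\gamma(0)$.
2. For $z\in[0,1]$, let $t(z)=t_0e^{z+V(z)}$ and $Q(t(z))=t(z)\tilde\gamma(z)$. The map $t(\cdot)$ is continuous and strictly increasing. The increase of $V$ offsets every decrease in a coordinate of $\ln\tilde\gamma$, so $Q$ is nondecreasing. This stage ends at $t_1=t(1)\le Cnh^{-MN}$.
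3. For $t\ge t_1$, let $Q(t)=Q(t_1)+(t-t_1)x$.

In all three stages, $Q(t)/t$ is within $h/2$ of a point of $\gamma$. By (1), $F_{\hat\omega}(\bar\pi_t)\le2h$. Also $|Q(t)/t-x|\le t_1/t$: this is trivial for $t\le t_1$, and follows from stage 3 afterwards. The lemma holds with $N_1=MN$. ∎
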